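# LOGARITHMIC ORDER THRESHOLDS FOR SPLINE PROJECTION ESTIMATORS OF SUPERSMOOTH DENSITIES

Claude

*Autonomous unpublished manuscript*

The bi-orthogonal B-spline density estimator of Cui, Kirkby, and Nguyen comes closer to the rate $N^{-1}$ as its order $p$ increases. This article determines how fast $p$ must grow. For balls of densities with Fourier weight $\exp(|\xi/\lambda|^\beta)$, and for $p\sim c\log N$, we find the exact asymptotic worst-case mean integrated squared error of the best spline projection estimator over all nonrandom knot sequences. Equally spaced knots attain it. For $1\le\beta<\infty$, the minimax constant can be reached if and only if $\liminf p/\log N\ge\beta/4$. For $\beta=1$, a projection estimator on any local basis needs at least $(0.140\ldots+o(1))\log N$ overlapping functions to reach this constant, and we construct a generator for which $(0.178\ldots+o(1))\log N$ suffice.

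## 1. INTRODUCTION

Projection onto a spline space gives a density estimator that is cheap to store and to evaluate. With B-splines of order $p$, meaning polynomial degree $p$, only $p+1$ basis functions are active at any point. The fixed-order theory is developed in Ciesielski (1991), Huang (1999), and Cui, Kirkby, and Nguyen (2020), and is surveyed in Kirkby, Leitao, and Nguyen (2023). Proposition 2.4 of Cui et al. (2020) gives a mean integrated squared error (MISE) of order $N^{-(2p+2)/(2p+3)}$ for each fixed $p$. The authors conclude that raising the order brings their estimator arbitrarily near the rate $N^{-1}$.

The infinite-order limit is also understood. As $p\to\infty$, cardinal splines converge to the sinc system (Aldroubi, Unser, and Eden, 1992). The sinc estimator is asymptotically best among kernel estimators when the characteristic function decays exponentially (Watson and Leadbetter, 1963; Davis, 1977). Sharp minimax results for such densities appear in Ibragimov and Khasminskii (1982), Schipper (1996), and Efromovich (2008). For kernels of growing order, see Hall and Marron (1988).

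The sinc system, however, is not local. These results do not say how much locality must be given up to reach its risk, nor whether other knots or another basis would lower the cost. We make two contributions to this question.

1. For supersmooth classes and $p/\log N\to c$, we compute the limiting ratio between the worst-case MISE of the best spline projection estimator and the minimax risk. The optimization covers all nonrandom knot sequences, including those with multiple knots. The lower bound comes from an inequality that compares arbitrary knots with equally spaced ones, frequency by frequency and uniformly in the order.

2. For densities analytic in a strip, splines reach the minimax constant with $\frac14\log N$ overlapping functions. We show that another generator lowers the factor $\frac14$ to $2\log(1+\sqrt2)/\pi^2$, and that no projection estimator on a local basis can go below $2\log 2/\pi^2$.

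The closest results on the choice of knots that we know of concern Sobolev balls (Floater and Sande, 2019; Bressan and Sande, 2019; Yang and Zhang, 2026). Here one needs the exponential size of the error at every frequency.

Sections 1.1 and 1.2 fix the setting, and Section 2 states the knot inequality. Section 3 gives the exact risk and the order thresholds. Section 4 treats general local bases, and Section 5 concludes. All proofs are in Appendix A.

### 1.1. Projection Estimators

Let $X_1,\dots,X_N$ be i.i.d. with density $f\in L^2(\mathbb R)$. Write $\|\cdot\|$ for the $L^2(\mathbb R)$ norm and $\widehat f(\xi)=\int f(x)e^{i\xi x}dx$. Let $S\subset L^2(\mathbb R)$ be a closed subspace whose restriction to each bounded interval has finite dimension. Denote its orthogonal projection by $P$ and the kernel of $P$ by $K$. The projection estimator $\bar f=N^{-1}\sum_nK(\cdot,X_n)$ satisfies

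$$\operatorname{MISE}(f,S)=\operatorname{dist}(f,S)^2+\frac1N\left(\int K(x,x)f(x)\,dx-\|Pf\|^2\right).\tag{1}$$

Throughout, $r=p+1$. A *knot sequence* $\tau$ is a nonrandom, locally finite multiset in $\mathbb R$, unbounded in both directions, with multiplicities at most $r$. The space $S_r(\tau)$ consists of the square integrable piecewise polynomials of degree less than $r$ that are $C^{r-1-m}$ at each knot of multiplicity $m$. For equally spaced knots with bandwidth $h=1/a$, the projection estimator is the bi-orthogonal estimator of Cui et al. (2020).

### 1.2. Supersmooth Classes

Fix $\lambda,M>0$ and $\beta\in(0,\infty]$. For finite $\beta$, put $w(\xi)=\exp(|\xi/\lambda|^\beta)$. For $\beta=\infty$, put $w=1$ on $[-\lambda,\lambda]$ and $w=\infty$ elsewhere. Define

$$\|g\|_w^2=\frac1{2\pi}\int|\widehat g|^2w^2,\qquad \mathcal F_\beta=\{f\text{ a density}:\|f\|_w\le M\}.$$

Members of $\mathcal F_1$ are analytic in the strip $|\operatorname{Im}z|<1/\lambda$, and members of $\mathcal F_\infty$ are band-limited. Set

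$$\Omega_N=\lambda\left(\tfrac12\log N\right)^{1/\beta},\qquad R_N=\frac{\Omega_N}{\pi N},\qquad \mathcal R(S)=\sup_{f\in\mathcal F_\beta}\operatorname{MISE}(f,S).$$

For $0<t<1$ we have $w(t\Omega_N)^2=N^{t^\beta}$, with the convention $t^\infty=0$. The following benchmark is of the classical type cited above. We include a proof so that it covers exactly these classes.

**LEMMA 1.** *The minimax MISE over $\mathcal F_\beta$, among all estimators, is $(1+o(1))R_N$.*

We call a sequence of spaces $S_N$ *efficient* if $\mathcal R(S_N)/R_N\to1$.

## 2. APPROXIMATION WITH ARBITRARY KNOTS

With knots spaced $\pi/\omega$ apart, the squared error at a frequency $\xi\in(0,\omega)$ is of order $(\xi/(2\omega-\xi))^{2r}$. This follows from the error formula of de Boor, DeVore, and Ron (1994); see also Blu and Unser (1999). The next result shows that no placement of the knots improves the base of this power.

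**PROPOSITION 2.1.** *Let $S$ be the space of complex splines of degree less than $r$ on $[0,\ell]$ with $n$ interior knots, counted with multiplicity. Let $d=n+r$ be its dimension, and put $\omega=\pi d/\ell$. Then for every $\xi>0$,*

$$\inf_{s\in S}\frac1\ell\int_0^\ell|e^{i\xi x}-s(x)|^2dx\ \ge\ \frac1{d+1}\left(\frac{\xi}{\max\{\xi,\,2\omega-\xi\}}\right)^{2r}.\tag{2}$$

**Proof.** Given in Appendix A. ■

**Remark 1.** The same proof, with the factor $\sin^r$ omitted, gives (2) for $\ell$-periodic splines with $d$ knots and $\xi\in(2\pi/\ell)\mathbb N$. For $\xi\le\omega$, equally spaced knots have mean squared error at most $4(\xi/(2\omega-\xi))^{2r}$. They are therefore optimal within a factor $4(d+1)$, at all these frequencies and all orders simultaneously.

## 3. ORDER SELECTION

### 3.1. Worst-Case MISE

For $0<c<\infty$, define

$$\rho_\beta(c)=\sup_{0<t<1}\ \frac t2\left(1+\exp\frac{1-t^\beta}{2c}\right),\tag{3}$$

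and set $\rho_\beta(0)=\infty$ and $\rho_\beta(\infty)=1$. This function is at least one and is continuous on $(0,\infty]$.

**PROPOSITION 3.1.** *Let $\beta\in(0,\infty]$, and suppose that $r_N/\log N\to c\in[0,\infty]$.*

(i) *With the infimum taken over all knot sequences,*

$$\inf_\tau\frac{\mathcal R(S_{r_N}(\tau))}{R_N}\longrightarrow\rho_\beta(c).$$

*The limit is unchanged if the knots must be equally spaced. Specifically, for $A>\rho_\beta(c)$, the bandwidth $h=\pi/(A\Omega_N)$ gives $\mathcal R\le(A+o(1))R_N$.*

(ii) *Let $c<\infty$ and $0<A<\rho_\beta(c)$. Suppose that the knot sequences $\tau_N$ satisfy*

$$\liminf_{T\to\infty}\frac{\#(\tau_N\cap[-T,T])}{2T}\le \frac{A\Omega_N}{\pi}.$$

*Then there is $\delta>0$ such that, for large $N$, every estimator with values in $S_{r_N}(\tau_N)$ has worst-case MISE at least $N^{-1+\delta}$ over $\mathcal F_\beta$.*

**Proof.** Given in Appendix A. ■

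Part (ii) does not restrict how the coefficients are estimated. It therefore covers penalties, as well as the spectral filters and alternative duals of Cui et al. (2020). Such devices can reduce the variance on a fine grid, but they cannot make a coarser grid adequate.

**COROLLARY 3.2.** *Let $p_N$ be any sequence of orders.*

(i) *For $1\le\beta<\infty$, efficient spline spaces of order $p_N$ exist if and only if $\liminf p_N/\log N\ge\beta/4$.*

(ii) *For $\beta=\infty$, spline spaces of order $p_N$ with $\mathcal R=O(N^{-1})$ exist if and only if $\liminf p_N/\log N>0$. Efficient ones exist if and only if $p_N/\log N\to\infty$.*

**Proof.** Given in Appendix A. ■

These thresholds depend on neither $\lambda$ nor $M$. Table 1 shows the cost of falling below them.

**TABLE 1.** Limiting risk ratio $\rho_\beta(c)$ when $p\sim c\log N$

| $c$ | 1/8 | 1/6 | 1/4 | 1/3 | 1/2 | 1 |
|---|---|---|---|---|---|---|
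| $\beta=1$ | 2.64 | 1.41 | 1 | 1 | 1 | 1 |
| $\beta=2$ | 6.03 | 2.70 | 1.38 | 1.10 | 1 | 1 |
| $\beta=\infty$ | 27.80 | 10.54 | 4.19 | 2.74 | 1.86 | 1.32 |

### 3.2. Individual Densities

For equally spaced knots, the same function governs the risk at a fixed density.

**PROPOSITION 3.3.** *Let $0<\beta<\infty$, and let $f$ be a density with $-\log|\widehat f(\xi)|\sim|\xi/\lambda|^\beta$ as $|\xi|\to\infty$. If $r_N/\log N\to c\in[0,\infty]$, then*

$$\inf_{h>0,\ x_1\in\mathbb R}\frac{\operatorname{MISE}(f,S_{r_N}(x_1+h\mathbb Z))}{R_N}\longrightarrow\rho_\beta(c).$$

**Proof.** Given in Appendix A. ■

**Remark 2.** Among the test cases of Cui et al. (2020), the Student-$t$ density has $\beta=1$. The normal density and the Merton and Kou jump diffusions have $\beta=2$. For $\mathcal N(0,\sigma^2)$ data, the smallest MISE of the bi-orthogonal estimator over all orders and bandwidths is thus asymptotic to $\sqrt{\log N}/(\pi\sigma N)$. A sequence of orders attains it exactly when $\liminf p_N/\log N\ge\frac12$.

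## 4. GENERAL LOCAL BASES

Cui et al. (2020) also raise the question of choosing the basis functions. We allow systems that need not be piecewise polynomial or shift-invariant.

**DEFINITION 1.** *A space $S$ has overlap at most $L$ if it is the closed span of linearly independent functions $\varphi_k\in L^2(\mathbb R)$ that vanish outside bounded open intervals $I_k$, where each bounded set meets finitely many $I_k$ and each point lies in at most $L$ of them.*

The space $S_r(\tau)$ has overlap at most $r$. Put

$$c_0=\frac{2\log2}{\pi^2}=0.1404\ldots,\qquad c_1=\frac{2\log(1+\sqrt2)}{\pi^2}=0.1786\ldots.$$

**PROPOSITION 4.1.** *Let $\beta=1$.*

(i) *If the spaces $S_N$ are efficient and have overlap at most $L_N$, then $\liminf L_N/\log N\ge c_0$.*

(ii) *There are efficient spaces with overlap at most $(c_1+o(1))\log N$. Each has a Riesz basis of equally spaced shifts of one even, compactly supported generator.*

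**Proof.** Given in Appendix A. ■

Changing the basis can therefore save between 28% and 44% of the overlap that splines require. The generators in (ii) belong to the family of exponential B-splines with rational symbols (Unser, 2005; see also Blu, Thévenaz, and Unser, 2001). They need not form a partition of unity.

## 5. CONCLUSIONS AND FUTURE RESEARCH

Over the classes $\mathcal F_\beta$, a spline projection estimator reaches the minimax rate only when its order grows at least logarithmically. Formula (3) gives the exact price of each logarithmic order, and no nonrandom placement of the knots reduces it.

We have not determined the best constant for general local bases, which lies in $[c_0,c_1]$. Our lower bounds also leave open what can be gained from knots chosen using the data.

## APPENDIX A: Proofs

Write $\Omega=\Omega_N$ and $\Delta(S)=\sup_{f\in\mathcal F_\beta}\operatorname{dist}(f,S)$. Distances of complex functions are taken to the complexification of $S$. All arguments remain valid along subsequences of $N$.

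The first lemma supplies the upper bounds. Let $Q$ be either $Q(u)=1/u$, or an even rational function that is finite and positive on $\mathbb R$ and vanishes at infinity. For an integer $n\ge2$ and $a>0$, let $S(Q,n,a)$ consist of the real $s\in L^2(\mathbb R)$ for which $\widehat s(\xi)\,Q(\xi/(\pi a))^{-n}$ is $2\pi a$-periodic. For $Q(u)=1/u$ this is the spline space $S_n(\mathbb Z/a)$, since periodicity says that $s^{(n)}$ is a sum of point masses on $\mathbb Z/a$. Put

$$v_k(u)=\left(\frac{Q(u+2k)}{Q(u)}\right)^n,\qquad |u|<1,\quad k\in\mathbb Z.$$

**LEMMA A.1.** *Fix $Q$, and let $S=S(Q,n,a)$.*

(i) *As $n\to\infty$, $K(x,x)/a\to1$ uniformly in $x$ and $a$.*

(ii) *If $\pi a=A\Omega$ with $A>1$, then*

$$\Delta(S)\le o(R_N^{1/2})+M\sup_{0<t<1}\Big(N^{-t^\beta}\sum_{k\ne0}v_k(t/A)^2\Big)^{1/2}.$$

**Proof.** (i) Consider the function with Fourier transform

$$a^{-1/2}\,Q(u)^n\Big(\sum_kQ(u+2k)^{2n}\Big)^{-1/2},\qquad u=\frac{\xi}{\pi a}.$$

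Its shifts by $\mathbb Z/a$ form an orthonormal basis of the complexification of $S$. Parseval's identity gives

$$\frac{K(x,x)}a=\frac12\int_{-1}^1\frac{\left|\sum_kv_k(u)e^{-2\pi ikax}\right|^2}{\sum_kv_k(u)^2}\,du.\tag{A.1}$$

Let $q_k(u)=|Q(u+2k)|/\max_j|Q(u+2j)|$. The maximum is bounded away from zero and $Q(u+2k)=O(1/|k|)$, so $\sum_kq_k^n\le\sum_kq_k^2\le C$. Hence the integrand in (A.1) is bounded, uniformly in $n$ and $x$.

The rational function $Q^2$ is not periodic. So for almost every $u$ exactly one $q_k(u)$ equals one, and the sum of the $n$th powers of the others tends to zero. For such $u$ the integrand tends to one uniformly in $x$. Dominated convergence proves (i).

(ii) Write $f=f_1+f_2$, where $\widehat f_1=\widehat f\,\mathbb 1_{[-\Omega,\Omega]}$. If $\beta<\infty$, then $\|f_2\|^2\le M^2/N=o(R_N)$. If $\beta=\infty$, then $f_2=0$. Define $s\in S$ by

$$\widehat s(\xi+2\pi ak)=\widehat f_1(\xi)\,v_k(\xi/(\pi a)),\qquad|\xi|<\pi a.$$

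Then $\|f_1-s\|^2=(2\pi)^{-1}\int_{-\Omega}^{\Omega}|\widehat f|^2\sum_{k\ne0}v_k^2$. The claim follows from $\|f\|_w\le M$. ■

The lower bounds use a band-limited density that is almost flat on a long interval. Fix $b\in(0,\lambda)$. By Ingham (1934), there is a density $\kappa$ with $\widehat\kappa$ supported in $[-b,b]$ and $\kappa(x)=O(e^{-\sqrt{|x|}})$. Let $J$ be any interval of length $\ell=(\log N)^4$, and let $J'$ be $J$ extended by $(\log N)^3$ at each end. Put

$$\chi=\kappa*\mathbb 1_{J'},\qquad f_0=\chi/|J'|.$$

Then $0\le\chi\le1$, and $\chi\ge1-N^{-2}$ on $J$ for large $N$. Also $\|f_0\|^2\le1/\ell$, so $\|f_0\|_w\le w(b)\|f_0\|\to0$. In particular, $f_0\in\mathcal F_\beta$ for large $N$.

**LEMMA A.2.** *The following hold for large $N$, uniformly in $S$ and $J$.*

(i) *The elements of $S$ supported in $J$ form a space of dimension at most $(1+o(1))(\ell N\mathcal R(S)+1)$.*

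(ii) *Fix $C$. If $g:\mathbb R\to\mathbb C$ satisfies $|g|\le1$ and $\|\chi g\|_w\le C\|\chi\|$, then*

$$\operatorname{dist}_{L^2(J)}(g,S)\le 11\,\ell\,\Delta(S)+N^{-1}.$$

**Proof.** (i) The dimension is at most $\int_JK(x,x)dx$. Apply (1) to $f_0$, and use $f_0\ge(1-o(1))/\ell$ on $J$.

(ii) Let $g_1$ be the real or the imaginary part of $g$. Since $w$ is even, $g_1$ satisfies the same hypotheses as $g$. The nonnegative function $f_0(1+g_1/2)$ has integral in $[\frac12,\frac32]$, and its $w$-norm tends to zero. After normalization it therefore belongs to $\mathcal F_\beta$. Subtracting $f_0$ gives $\operatorname{dist}(f_0g_1,S)\le5\Delta(S)$, and so $\operatorname{dist}(\chi g,S)\le10|J'|\Delta(S)$. Finally, $\|g-\chi g\|_{L^2(J)}\le N^{-2}\sqrt\ell$. ■

**Proof of Lemma 1.** For the upper bound, project onto the functions with spectrum in $[-\Omega,\Omega]$. The integrated variance is at most $R_N$, and the squared bias is $o(R_N)$ as in Lemma A.1(ii).

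For the lower bound, fix $t\in(0,1)$ and $b<\lambda\min\{t,1-t\}$. Let $e_1,\dots,e_D$ be the functions $\sqrt2\cos\xi x$ and $\sqrt2\sin\xi x$ with $\xi\in(2\pi/\ell)\mathbb Z\cap(b,t\Omega]$. Thus $D\sim\ell(t\Omega-b)/\pi$. Consider

$$f_\theta=f_0\Big(1+\sum_j\theta_je_j\Big),\qquad|\theta_j|\le N^{-1/2}\log N.$$

By the support of $\widehat f_0$, we have $\int f_0e_j=0$ and $\int f_0e_j^2=1$. Moreover $D=N^{o(1)}$ and $w(t\Omega+b)=N^{t^\beta/2+o(1)}$. Hence all $f_\theta$ lie in $\mathcal F_\beta$ for large $N$, and the Fisher information of the sample for each $\theta_j$ is $(1+o(1))N$, uniformly.

Given an estimator $\tilde f$, set $\tilde\theta_j=\ell^{-1}\int_J(\tilde f/f_0)e_j$. Bessel's inequality on $J$ yields

$$\|\tilde f-f_\theta\|^2\ge\frac{1-o(1)}{\ell}\sum_j(\tilde\theta_j-\theta_j)^2.$$

Give the $\theta_j$ independent squared-cosine priors on their ranges. Each has Fisher information $\pi^2N/(\log N)^2$. The van Trees inequality (Gill and Levit, 1995) bounds each Bayes mean squared error from below by the reciprocal of the sum of the mean sample information and the prior information. This reciprocal is $(1-o(1))/N$, so the Bayes MISE is at least $(1-o(1))(t\Omega-b)/(\pi N)$. Let $b\downarrow0$ and then $t\uparrow1$. ■

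**Proof of Proposition 2.1.** Denote the left side of (2) by $E$, and list the interior knots with multiplicity as $\tau_1,\dots,\tau_n$. Put

$$G(x)=\sin^r\!\Big(\frac{\pi x}\ell\Big)\prod_{j=1}^n\sin\frac{\pi(x-\tau_j)}\ell=\sum_{\mu\in\Lambda}G_\mu e^{i\mu x},$$

where $\Lambda=\{-\omega,-\omega+2\pi/\ell,\dots,\omega\}$ has $d+1$ elements. Since $G$ is real, $|G_{-\mu}|=|G_\mu|$. The set $\Lambda_+=\{\nu\in\Lambda:\nu\ge0,\ G_\nu\ne0\}$ is therefore nonempty.

Fix $\nu\in\Lambda_+$ and let $g(x)=e^{i(\xi-\nu)x}G(x)$. This function vanishes to order $r$ at both endpoints, and to order $m$ at a knot of multiplicity $m$. The space $S$ is spanned by the polynomials of degree less than $r$ and the functions $(x-\tau_j)_+^{r-1-k}$, where $k\ge0$ is less than the multiplicity of $\tau_j$. Integration by parts thus shows that $g^{(r)}$ is orthogonal to $S$.

The exponentials $e^{i(\xi-\nu+\mu)x}$, $\mu\in\Lambda$, are mutually orthogonal on $[0,\ell]$. Hence

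$$E\ge\frac{|\langle e^{i\xi\,\cdot},g^{(r)}\rangle|^2}{\ell\,\|g^{(r)}\|_{L^2[0,\ell]}^2}=\frac{|G_\nu|^2\xi^{2r}}{\sum_\mu|G_\mu|^2|\xi-\nu+\mu|^{2r}}.$$

Let $\nu'$ maximize $|G_\mu|(|\xi-\nu|+\mu)^r$ over $\mu\in\Lambda_+$. By the symmetry of $|G_\mu|$,

$$(d+1)E\ge\frac{|G_\nu|^2}{|G_{\nu'}|^2}\left(\frac{\xi}{|\xi-\nu|+\nu'}\right)^{2r}.\tag{A.2}$$

The map $\nu\mapsto\nu'$ sends the finite set $\Lambda_+$ into itself, so it has a cycle $\nu_1,\dots,\nu_q,\nu_{q+1}=\nu_1$. Multiply (A.2) around this cycle. The coefficients of $G$ cancel, leaving

$$(d+1)E\ge\xi^{2r}\prod_{j=1}^q(|\xi-\nu_j|+\nu_{j+1})^{-2r/q}.$$

By the arithmetic–geometric mean inequality and $\sum_j\nu_{j+1}=\sum_j\nu_j$,

$$\prod_{j=1}^q(|\xi-\nu_j|+\nu_{j+1})^{1/q}\le\frac1q\sum_{j=1}^q(|\xi-\nu_j|+\nu_j).$$

Each summand equals $\max\{\xi,2\nu_j-\xi\}\le\max\{\xi,2\omega-\xi\}$. This proves (2). ■

**Proof of Proposition 3.1.** *Upper bound.* Let $c>0$, $A>\rho_\beta(c)$, and $\pi a=A\Omega$. Choose $c'\in(0,c)$ with $\rho'=\rho_\beta(c')<A$. For $Q(u)=1/u$ and $n=r$, the inequality $|u+2k|\ge|k|(2-|u|)$ gives

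$$\sum_{k\ne0}v_k(t/A)^2\le4\left(\frac t{2A-t}\right)^{2r}.$$

By (3),

$$\frac t{2A-t}\le\frac{\rho'}A\cdot\frac t{2\rho'-t}\le\frac{\rho'}A\exp\left(-\frac{1-t^\beta}{2c'}\right).$$

Since $r\ge c'\log N$ eventually, we obtain, uniformly in $t$,

$$N^{-t^\beta}\sum_{k\ne0}v_k(t/A)^2\le4N^{-1-2c'\log(A/\rho')}.$$

Lemma A.1 and (1) now give $\mathcal R(S_r(\mathbb Z/a))\le(A+o(1))R_N$.

*Lower bounds.* For $c=\infty$, Lemma 1 completes (i). Let $c<\infty$ and $0<A<\rho_\beta(c)$, and write $S=S_{r_N}(\tau_N)$. We claim that if some open interval $J$ of length $\ell=(\log N)^4$ contains at most $(A+o(1))\Omega\ell/\pi$ knots, then

$$\Delta(S)^2\ge N^{-1+\delta}\tag{A.3}$$

for some $\delta>0$ and all large $N$.

By (3), there is $t\in(0,1)$ such that

$$\alpha:=t^\beta+2c\log\max\Big\{1,\frac{2A-t}t\Big\}<1.$$

When $c=0$, any $t$ will do. Take $b<(1-t)\lambda$, $\xi=t\Omega$, and $g(x)=e^{i\xi x}/w(\xi+b)$. Then $|g|\le1$ and $\|\chi g\|_w\le\|\chi\|$.

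Apply Proposition 2.1 on $J$. Since $r=O(\log N)=o(\Omega\ell)$, we have $\omega\le(A+o(1))\Omega$ and $d=N^{o(1)}$. Therefore

$$\operatorname{dist}_{L^2(J)}(g,S)^2\ge N^{-\alpha+o(1)}.$$

Lemma A.2(ii) now gives (A.3).

Under the hypothesis of (ii), a suitable $J$ exists by averaging over disjoint intervals of length $\ell$. Every estimator with values in $S$ has loss at least $\operatorname{dist}(f,S)^2$, so (ii) follows.

For (i), suppose that $\mathcal R(S)\le AR_N$ along a subsequence. An interval containing $n$ knots supports at least $n-r$ linearly independent B-splines. By Lemma A.2(i), every $J$ then contains at most $(A+o(1))\Omega\ell/\pi$ knots. So (A.3) holds, which contradicts $\Delta(S)^2\le\mathcal R(S)\le N^{-1+o(1)}$. ■

**Proof of Corollary 3.2.** For $0<c<\infty$, the equality $\rho_\beta(c)=1$ holds exactly when

$$1-t^\beta\le2c\log\frac{2-t}t\qquad\text{for all }t\in(0,1).$$

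If $1\le\beta<\infty$, then $1-t^\beta\le\beta(1-t)$ and $\log((2-t)/t)\ge2(1-t)$. Both are asymptotic equalities as $t\uparrow1$. The condition is therefore $c\ge\beta/4$. If $\beta=\infty$, then $\rho_\infty(c)=(1+e^{1/(2c)})/2$, which is finite and greater than one. Apply Proposition 3.1(i) along subsequences on which $p_N/\log N$ converges in $[0,\infty]$. ■

**Proof of Proposition 3.3.** For each $\lambda'>\lambda$, the density $f$ belongs to a class with parameters $\lambda'$, $\beta$, and some $M$. The upper bound follows from Proposition 3.1 on letting $\lambda'\downarrow\lambda$.

For the lower bound, suppose that resolutions $a=a_N$ and some shifts give $\operatorname{MISE}\le AR_N$ along a subsequence, where $A<\rho_\beta(c)$. If $c>0$, then Lemma A.1(i) and (1) give $\limsup\pi a/\Omega\le A$. If $c=0$, then $\pi a/\Omega$ is still bounded. Indeed, $K(x,x)\ge a/r^2$ because the B-splines form a partition of unity, and Lemma A.1(i) handles large $r$. In either case we may assume that $\pi a/\Omega\to A_0<\rho_\beta(c)$.

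Put $A_1=A_0$ if $A_0>0$, and $A_1=\frac12$ otherwise. Choose integer multiples $\omega_N$ of $\pi a$ with $\omega_N/\Omega\to A_1$. For $s=Pf$, the function $|\xi|^r|\widehat s(\xi)|$ is even and $2\pi a$-periodic, so it is symmetric about $\omega_N$.

Fix $t\in(0,A_1)$ and set $t'=2A_1-t$. For $\xi\in[t\Omega,t\Omega+1]$, let $\xi'=2\omega_N-\xi$ and $q=(\xi/\xi')^r\le1$. The symmetry gives $|\widehat s(\xi')|=q|\widehat s(\xi)|$ almost everywhere. Therefore

$$\Big|\,q|\widehat f(\xi)|-|\widehat f(\xi')|\,\Big|\le|(\widehat f-\widehat s)(\xi)|+|(\widehat f-\widehat s)(\xi')|.\tag{A.4}$$

Uniformly in $\xi$, the squares of the two terms on the left are $N^{-E_1+o(1)}$ and $N^{-E_2+o(1)}$, where

$$E_1=t^\beta+2c\log(t'/t),\qquad E_2=(t')^\beta.$$

For $c=\infty$ we set $E_1=\infty$, and the first term is smaller than every power of $N$.

The set of $t$ with $\min\{E_1,E_2\}<1$ is open and nonempty. If $A_1<1$, it contains all $t$ close to $A_1$. If $1\le A_1<\rho_\beta(c)$, it is nonempty by (3). For finite $c$, the difference $E_1-E_2$ is real-analytic on $(0,A_1)$, and letting $t\downarrow0$ shows that it is not identically zero. In all cases we can thus choose $t$ in this set with $E_1\ne E_2$.

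Squaring and integrating (A.4) gives $\|f-s\|^2\ge N^{-\min\{E_1,E_2\}+o(1)}$. This contradicts $\operatorname{MISE}\le AR_N$. ■

**Proof of Proposition 4.1(i).** Put $\gamma=1/\lambda$, so that $\Omega=\log N/(2\gamma)$. We first bound an $n$-width, using two classical facts.

(a) Let $m$ be a finite positive measure with compact support in the unit disc. The Kolmogorov $n$-width of the unit ball of $H^\infty$ in $L^2(m)$ equals $\inf_B\|B\|_{L^2(m)}$, where $B$ ranges over Blaschke products of degree at most $n$ (Fisher and Micchelli, 1980).

(b) The Green equilibrium probability measure $\mu$ of $[-\varrho,\varrho]$ in the disc has density proportional to $[(\varrho^2-\zeta^2)(1-\varrho^2\zeta^2)]^{-1/2}$. Its Green potential is everywhere at most the modulus of the slit disc, which is

$$V=\frac\pi2\,\frac{\mathbf K(k')}{\mathbf K(k)},\qquad k=\frac{2\varrho}{1+\varrho^2},\quad k'=\sqrt{1-k^2}.$$

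Here $\mathbf K$ is the complete elliptic integral of the first kind (Saff and Totik, 1997, Section II.5; Lehto and Virtanen, 1973, Section II.2).

Let $I$ be an interval of fixed length $\ell_0$, centered at zero for now. The map $\zeta=\tanh(\pi z/(4\gamma))$ sends the strip $|\operatorname{Im}z|<\gamma$ onto the disc. It sends $I$ onto a slit with $k=\tanh(\pi\ell_0/(4\gamma))$.

By (b), a Blaschke product $B$ of degree at most $n$ satisfies $\int\log|B|\,d\mu\ge-nV$. The density of $\mu$ is in $L^{4/3}$, so the inequalities of Jensen and Hölder give

$$e^{-nV/2}\le\int|B|^{1/2}d\mu\le C\|B\circ\zeta\|_{L^2(I)}^{1/2}.$$

By (a), for each $n$-dimensional space $W\subset L^2(I)$ there is a function $g$, analytic and bounded by one in the strip, with

$$\operatorname{dist}_{L^2(I)}(g,W)\ge C_1^{-1}e^{-nV}.\tag{A.5}$$

The constant $C_1$ depends only on $\ell_0$ and $\gamma$. By translation, (A.5) holds for every interval of length $\ell_0$.

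As $\ell_0\to\infty$, we have $k'=\operatorname{sech}(\pi\ell_0/(4\gamma))\to0$, $\mathbf K(k)=\log(4/k')+o(1)$, and $\mathbf K(k')=\pi/2+O(k'^2)$. Hence

$$\frac1{2V}=\frac{\ell_0}{2\pi\gamma}+c_0+o(1).\tag{A.6}$$

Now suppose that the $S_N$ are efficient and that $L_N\le c\log N$ along a subsequence, where $c<c_0$. By (A.6), we can fix $\ell_0$ so that $(\ell_0/(2\pi\gamma)+c)V<\frac12$.

By Lemma A.2(i), at most $(1+o(1))\Omega\ell/\pi$ of the intervals $I_k$ lie inside $J$. At most $2L_N$ others meet $J$. Place $\lfloor\ell/\ell_0\rfloor$ adjacent open intervals of length $\ell_0$ in $J$. An $I_k$ that meets $j$ of them contains $j-1$ division points, and each division point lies in at most $L_N$ of the $I_k$. By averaging, one of these intervals, $I$, meets at most

$$\frac{\Omega\ell_0}\pi+L_N+o(\log N)\le\Big(\frac{\ell_0}{2\pi\gamma}+c+o(1)\Big)\log N$$

of the $I_k$. This bounds the dimension of $W=S_N|_I$. So (A.5) provides $g$ with $\operatorname{dist}_{L^2(J)}(g,S_N)\ge N^{-1/2+\delta}$ for some fixed $\delta>0$.

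Since $\|\chi(\cdot+iy)\|\le e^{b|y|}\|\chi\|$, the Paley–Wiener theorem for a strip gives $\|\chi g\|_w\le\sqrt2e^{b\gamma}\|\chi\|$. Lemma A.2(ii) then yields $\Delta(S_N)^2\ge N^{-1+\delta}$ for large $N$, which contradicts efficiency. ■

**Proof of Proposition 4.1(ii).** We construct a rational function whose logarithm imitates the tent $T(u)=(1-|u|)_+$. Let

$$\sigma(y)=\pi^{-2}\log|1-y^{-2}|.$$

This function is integrable and has integral zero, and $\widehat\sigma(\xi)=2(1-\cos\xi)/(\pi|\xi|)=|\xi|\widehat T(\xi)/\pi$. For $\eta>0$, the potential

$$U_\eta(u)=-\int\log|u+i\eta-y|\,\sigma(y)\,dy$$

equals the Poisson integral of $T$ at height $\eta$. Indeed, their derivatives in $\eta$ have the same Fourier transform, and both functions vanish as $\eta\to\infty$. Thus $U_\eta\to T$ uniformly as $\eta\downarrow0$.

The positive part $\sigma_+$ is supported on $|y|\le2^{-1/2}$. Direct integration gives $\int\sigma_+=4\log(1+\sqrt2)/\pi^2=2c_1$, and $\sigma_-$ has the same mass.

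Given $\varepsilon>0$, fix $\eta<1$ with $|U_\eta-T|\le\varepsilon/3$. Next discard the part of $\sigma_-$ outside a large interval $[-Y,Y]$. This raises the potential by at most $\log(1/\eta)\int_{|y|>Y}\sigma_-$ anywhere on $\mathbb R$, and the change tends to zero uniformly on $[-1,1]$ as $Y\to\infty$. Fix $Y$ so that both errors are at most $\varepsilon/3$. The remaining negative mass $m_Y$ is less than $2c_1$.

Now replace the two parts by atoms of mass $2c_1/j$, placed symmetrically at their quantiles. Use $j$ points $y_i$ for the positive part and $j'=\lfloor jm_Y/(2c_1)\rfloor<j$ points $y_i'$ for the negative part. As $j\to\infty$, the potentials converge locally uniformly. Because $m_Y<2c_1$, they are also negative outside a compact set that does not depend on $j$. So for some large $j$, the function

$$Q(u)=\frac{\prod_{i\le j'}\big((u-y_i')^2+\eta^2\big)}{\prod_{i\le j}\big((u-y_i)^2+\eta^2\big)}$$

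satisfies

$$\frac{c_1}j\log Q\le T+\varepsilon\ \text{ on }\mathbb R,\qquad\frac{c_1}j\log Q\ge T-\varepsilon\ \text{ on }[-1,1].\tag{A.7}$$

This $Q$ is even and positive, and it vanishes at infinity.

Fix $A>1$ and $c>c_1$. Take $\pi a=A\Omega$ and $n=\lceil c\log N/(2j)\rceil$. For $|u|<1$ and $k\ne0$ we have $T(u+2k)=0$. Apply (A.7) to $2n-2$ of the factors in $v_k^2$, and use the remaining two to sum over $k$. This gives

$$N^{-t}\sum_{k\ne0}v_k(t/A)^2\le C\,N^{-e(t)},\qquad e(t)=t+\frac c{c_1}\Big(1-\frac tA-2\varepsilon\Big).$$

The function $e$ is affine. If $\varepsilon$ was chosen small enough in terms of $A$ and $c$, then $e(0)>1$ and $e(1)>1$. Lemma A.1 and (1) now give $\mathcal R(S(Q,n,a))\le(A+o(1))R_N$.

It remains to exhibit a local generator. Let $z_1,\dots,z_L$ be the $L=2jn$ poles of $Q^n$, listed with multiplicity, and define

$$\widehat\varphi(\xi)=Q\Big(\frac\xi{\pi a}\Big)^n\prod_{i=1}^L\sin\frac{\xi-\pi az_i}{2a}.$$

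The poles are nonreal, and their list is invariant under conjugation and negation. So the product of sines is even, positive on $\mathbb R$, and $2\pi a$-periodic. The periodization of $|\widehat\varphi|^2$ is then continuous and positive. Hence the shifts of the real even function $\varphi$ by $\mathbb Z/a$ form a Riesz basis of $S(Q,n,a)$.

The sines cancel the poles, so $\widehat\varphi$ is entire of exponential type $L/(2a)$. By the Paley–Wiener theorem, $\varphi$ is supported in an interval of length $L/a$. The overlap is therefore at most $L=c\log N+O(1)$. A diagonal argument with $A\downarrow1$ and $c\downarrow c_1$, together with Lemma 1, gives the required efficient spaces. ■
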